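# Approximate Feasibility of Every Linear Program Is Testable from One Noisy Observation in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear programs over the unit ball with $m$ constraints and $p=O(m)$ variables. The constraint matrix is observed once, under Gaussian noise of known variance $\sigma^2$. When $p\ge m$, any rule that returns a point of the ball can be forced to violate every constraint by a constant multiple of $\sigma$. We show that there is no such floor for deciding whether a good point exists. For every fixed $\epsilon>0$, one can distinguish feasible programs from programs in which every point of norm at most $1+\epsilon$ violates more than $\epsilon m$ constraints by more than $\epsilon\sigma$. The error probability is exponentially small in $m$, and the optimal value can be estimated up to the same relaxation. We assume nothing about the norm, rank or conditioning of the matrix. The freedom to discard a few constraints is essential: the result fails if violation is measured by its average size, and it fails if $O(m)$ known constraints must hold exactly. Our results are information-theoretic. The estimator takes exponential time and we give no explicit rate.

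## 1 Introduction

Data-driven optimization is usually judged by the decision it returns. Often a different question comes first. Can the users of a system be satisfied at all? If they can, what objective value could be reached with perfect information? The answers tell a decision maker whether a poor outcome is due to the problem or to the data, and so whether better data is worth collecting.

We study these questions in the model of Xu, Caramanis and Mannor (2012). Each constraint of a linear program is observed once, every coefficient carries Gaussian noise, and the dimension is comparable to the number of constraints. No single constraint can be estimated. They showed that a solution can still be protected against most of the true constraints, using a margin proportional to the noise level of one coefficient. For finding a solution of bounded norm, a loss of this order cannot be avoided.

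In some statistical problems the optimal value is easier to estimate than the optimizer. Kong and Valiant (2018) showed this for least squares and for a Gaussian logistic model. Spectral functionals of a noisy matrix can be recovered by free deconvolution (Tarrago, 2020; Lolas & Ying, 2021). The $\ell_1$ norm of a noisy vector can be recovered by smooth approximation (Lepski et al., 1999; Cai & Low, 2011). These results use a formula for the target, and the value of a general linear program has none. In optimization, Gupta and Rusmevichientong (2021) and Gupta et al. (2024) evaluate and tune policies when the objective is noisy and the constraints are known. Feasibility has been tested from exact samples of the constraints (Epstein & Silwal, 2019) and from repeated bandit feedback (Gangrade et al., 2024). Budanova and Mbakop (2026) reduce inference on the optimal value to feasibility tests.

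In this paper we show that, under the "most constraints" criterion of Xu et al., one noisy observation determines feasibility and optimal value to any fixed tolerance. This holds for *every* linear program over the ball with $p=O(m)$. The main difficulty is that the matrix is unrestricted, so that a few badly scaled constraints may control the whole program. We also prove that this difficulty makes two natural variants of the problem impossible.

## 2 Problem Setup

The true problem is

$$\text{Minimize}_{\|x\|_2\le1}\ \ c^\top x\qquad\text{Subject to: } a_i^\top x\le b_i,\quad i=1,\dots,m. \tag{1}$$

The vectors $b$ and $c$ are known, and $\|c\|_2\le1$. The matrix $A\in\mathbb R^{m\times p}$ with rows $a_i^\top$ is arbitrary and unknown. We observe $\tilde A=A+\sigma G$, where $\sigma>0$ is known and $G$ has iid $\mathcal N(0,1)$ entries. We assume $p\le\tau m$ for a fixed $\tau\ge1$. All procedures may be randomized.

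For $\epsilon\ge0$ define the relaxed feasible set and the relaxed value

$$\mathcal F_\epsilon=\Big\{x:\ \|x\|_2\le1+\epsilon,\ \ \frac1m\sum_{i=1}^m\mathbf 1(a_i^\top x>b_i+\epsilon\sigma)\le\epsilon\Big\},\qquad V_\epsilon=\min_{x\in\mathcal F_\epsilon}c^\top x,$$

with $V_\epsilon=+\infty$ if $\mathcal F_\epsilon$ is empty. Thus $V_0$ is the optimal value of (1).

Our main result, Theorem 1, gives for every $\epsilon>0$ an estimator with $V_\epsilon-\epsilon\le\hat V\le V_0+\epsilon$, with high probability and uniformly in $A$. The construction has two parts.

The first part (Section 3) removes the noise from any fixed sequence of well-scaled matrix-vector products and coordinatewise Lipschitz maps. It lets us estimate the value that gradient descent would reach on the true data after a fixed number of steps. Taylor expansion around a pilot estimate, with independent copies in the products, is a known device (Nemirovski, 2000; Cesa-Bianchi et al., 2011; Koltchinskii & Li, 2023). The new step is to carry it through arbitrarily many layers.

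A fixed number of gradient steps cannot solve an ill-conditioned program. The second part (Section 4), which we call the *localization method*, addresses this. It builds a family of starting points, each with its own rescaling of the constraints. A fixed number of steps suffices from one of them, and the family is small enough for a union bound. We combine the analytic center (Sonnevend, 1986) with a pigeonhole argument over rapidly growing scales, as in the strong regularity lemma (Alon et al., 2000; Lovász & Szegedy, 2007).

Section 5 gives the negative results.

**Notation and standard facts.** For $u,v\in\mathbb R^n$, let $\operatorname{avg}(u)=\frac1n\sum_iu_i$, $\langle u,v\rangle_n=\operatorname{avg}(uv)$ and $\|u\|_n^2=\langle u,u\rangle_n$. Products, quotients and scalar functions of vectors act coordinatewise. For matrices, $\|\cdot\|$ is the operator norm. We use two facts (Davidson & Szarek, 2001).

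- An $n\times n$ standard Gaussian matrix has $\|G\|\le3\sqrt n$ with probability at least $1-e^{-n/2}$.
- An $\ell$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $t$ with probability at most $2e^{-t^2/2\ell^2}$.

## 3 A Technical Lemma

A *circuit* is a finite expression formed from vector symbols and matrix symbols. Every vector symbol is a circuit, and there are two further rules.

1. If $h$ is a circuit and $K$ is a matrix symbol, then $Kh$ and $K^\top h$ are circuits.
2. If $h_1,\dots,h_k$ are circuits and $\psi:\mathbb R^k\to\mathbb R$ is Lipschitz, then $\psi(h_1,\dots,h_k)$, applied coordinatewise, is a circuit.

The *depth* is the largest number of nested uses of the first rule. An *instance* assigns a dimension $n$, vectors with $\|\cdot\|_n\le1$, and $n\times n$ matrices with $\|\cdot\|\le1$. One matrix, $M$, is unknown, and all other inputs are known. Constants in this section never depend on the instance.

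**Proposition 1.** *Fix circuits $f,h$ and numbers $\nu,\epsilon>0$. There are $C,\kappa>0$ and an estimator with the following property. On every instance, given the known inputs and $M+\nu G/(3\sqrt n)$, it is within $\epsilon$ of $\langle f,h\rangle_n$ with probability at least $1-Ce^{-\kappa n}$.*

The proof needs one more definition. Let $\Gamma$ be the Frobenius projection of $G/(3\sqrt n)$ onto the matrices of operator norm at most one. By symmetry $\mathbb E\Gamma=0$, and $\Gamma=G/(3\sqrt n)$ with probability at least $1-e^{-n/2}$.

A *sampler* is a circuit with extra matrix symbols $\Gamma_1,\Gamma_2,\dots$, which are filled with independent copies of $\Gamma$. Each $\Gamma_j$ is either *free* or *hidden*. The matrix $M$ and the hidden $\Gamma_j$ may occur only through the sums $M+\nu_j\Gamma_j$ and their transposes, where the $\nu_j>0$ are constants. The *cost* is the sum of $\nu_j^{-2}$ over the hidden $\Gamma_j$.

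By induction on the expression, every circuit is bounded in $\|\cdot\|_n$ and is Lipschitz in its matrices, measured in operator norm. So a sampler $U$, as a function of the underlying Gaussian matrices, satisfies

$$\|U(G)-U(G')\|_n\le Cn^{-1/2}\|G-G'\|_F. \tag{2}$$

Each coordinate of $U$ is therefore $C$-Lipschitz. Gaussian concentration gives, for all coordinates $i$ and all $q\ge1$,

$$\mathbb E|U_i-\mathbb EU_i|^q\le(C'\sqrt q)^q. \tag{3}$$

**Lemma 1.** *Let $f$ be a circuit of depth at most $d$, and let $\epsilon,\beta>0$. There is a sampler $\hat f$ of depth at most $d$ and cost at most $\beta$ such that $\|\mathbb E\hat f-f\|_n\le\epsilon$ on every instance.*

*Proof.* We use induction on $d$, for all finite sets of symbols at once. For $d=0$ take $\hat f=f$. Let $d\ge1$. Call a circuit *simple* if it is a linear combination of vector symbols and of terms $Kh$ or $K^\top h$, with $h$ of depth at most $d-1$.

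*Step 1: a simple circuit has simple samplers of arbitrarily small bias and cost.* Replace each $h$ by a sampler $\hat h$ from the induction hypothesis. If $K$ is known, use $K\hat h$. If $K=M$, use $(M+\nu\Gamma)\hat h$ with a new hidden $\Gamma$ and a large $\nu$. In both cases the mean is $K\,\mathbb E\hat h$, and $\|K\|\le1$. Transposes are treated in the same way.

*Step 2: the same holds for the mean of a simple sampler $U$.* Regard the matrices $\Gamma_j$ of $U$ as known inputs. Then $U$ is a simple circuit, and Step 1 gives a sampler for it that works for all values of these inputs. Fill these inputs with new free copies of $\Gamma$. The result $U'$ is a simple sampler independent of $U$. Its cost and $\|\mathbb EU'-\mathbb EU\|_n$ are as small as we wish.

*Step 3: Taylor expansion.* Write $f=\psi(f_1,\dots,f_k)$ with $\psi$ Lipschitz and each $f_l$ simple. By Step 1, choose simple samplers $U=(U^1,\dots,U^k)$ of total cost at most $\beta/2$ whose mean $\mu$ satisfies $\|\psi(\mu)-f\|_n\le\epsilon/4$. Put $\Delta^l=\mu^l-U^l$.

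Let $\chi$ be a real Schwartz function on $\mathbb R^k$ with integral one and Fourier transform supported in $[-1,1]^k$. Set $\tilde\psi=\psi*\Omega^k\chi(\Omega\,\cdot)$. For large $\Omega$ we have $\sup|\tilde\psi-\psi|\le\epsilon/4$. The first derivatives of $\tilde\psi$ are bounded and band-limited, so Bernstein's inequality gives $\sup|\partial^\alpha\tilde\psi|\le C\Omega^{|\alpha|}$ for $|\alpha|\ge1$. By Taylor's theorem and (3), every coordinate of

$$\tilde\psi(\mu)-\sum_{|\alpha|<J}\frac1{\alpha!}\,\mathbb E\big[\partial^\alpha\tilde\psi(U)\,\Delta^\alpha\big]$$

has absolute value at most $(C''\sqrt J)^J/J!$. Fix $J$ so that this is at most $\epsilon/4$.

The term $\alpha=0$ is the mean of the sampler $\tilde\psi(U)$. Each of the finitely many other terms has the form $\mathbb E[g(U)\Delta^{l_1}\cdots\Delta^{l_q}]$ with $g$ bounded and Lipschitz. It remains to sample such a term with arbitrarily small bias and additional cost. All terms will share the same $U$.

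*Step 4: one factor.* Fix $l$ and $\eta>0$. By Step 2, take a simple sampler $U'$, independent of $U$ and of arbitrarily small cost, whose bias $e=\mathbb EU'-\mu^l$ has $\|e\|_n\le\eta/4$. Then

$$U'-U^l=e+N,\qquad N=(U'-\mathbb EU')+\Delta^l,\qquad \mathbb E[N\mid U]=\Delta^l.$$

Let $D$ be $U'-U^l$ with each coordinate clipped to $[-R,R]$. Clipping changes the vector by at most $|e|+(|N|-R)_+$ coordinatewise. By (3), the coordinates of $N$ have bounded fourth moments. Hence, for a large constant $R$, the vector $\bar D=\mathbb E[D\mid U]$ satisfies

$$\mathbb E\|\bar D-\Delta^l\|_n^2\le\eta^2.$$

*Step 5: products.* Use Step 4 to construct $D_1,\dots,D_q$ for the indices $l_1,\dots,l_q$, conditionally independent given $U$, with parameters $(\eta_j,R_j)$. The bias of $g(U)D_1\cdots D_q$ is

$$\sum_{j=1}^q\mathbb E\Big[g(U)\,\bar D_1\cdots\bar D_{j-1}\,(\bar D_j-\Delta^{l_j})\,\Delta^{l_{j+1}}\cdots\Delta^{l_q}\Big].$$

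Apply Cauchy–Schwarz and (3) in each coordinate. The $j$-th summand then has norm at most $CR_1\cdots R_{j-1}\eta_j$, where $C$ depends only on $g$, $q$ and the sampler $U$. We construct the factors in order, choosing $\eta_j$ after $R_1,\dots,R_{j-1}$. This makes the bias arbitrarily small.

A product of bounded Lipschitz functions is Lipschitz. So the sum of all terms is a coordinatewise Lipschitz function of simple samplers, and its depth is at most $d$. □

*Proof of Proposition 1.* By Lemma 1, take independent samplers $\hat f,\hat h$ of total cost at most $\nu^{-2}$ with $|\mathbb E\langle\hat f,\hat h\rangle_n-\langle f,h\rangle_n|\le\epsilon/2$. By (2), $\langle\hat f,\hat h\rangle_n$ is $Cn^{-1/2}$-Lipschitz. It is therefore within $\epsilon/2$ of its mean except with exponentially small probability.

It remains to compute it from the data. Consider independent matrices $M+\nu_jG_j/(3\sqrt n)$, one for each hidden $\Gamma_j$. Their mean with weights proportional to $\nu_j^{-2}$ is sufficient for $M$, and it has noise level $(\sum_j\nu_j^{-2})^{-1/2}\ge\nu$. We generate this mean by adding noise to the observation. We then draw the matrices from their conditional law, which does not involve $M$. The free matrices are simulated directly. The value computed in this way equals $\langle\hat f,\hat h\rangle_n$ unless some $\|G_j\|$ exceeds $3\sqrt n$, which has probability at most $Ce^{-n/2}$. □

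## 4 The Localization Method

**Theorem 1.** *For every $\epsilon\in(0,1)$ and $\tau\ge1$ there are $\delta,\kappa,C>0$ such that the following holds. For all $m$ and all $p\le\tau m$, there is an estimator $\hat V=\hat V(\tilde A,b,c,\sigma)\in\mathbb R\cup\{+\infty\}$ such that, for every $A$, $b$ and $\|c\|_2\le1$,*

$$\Pr\big(V_\epsilon-\epsilon\le\hat V\le V_\delta+\epsilon\big)\ge1-Ce^{-\kappa m}.$$

Note that $V_\delta\le V_0$. Call a sequence of feasible programs *stable* if $V_0-V_{\eta_m}\to0$ for every sequence $\eta_m\downarrow0$.

**Corollary 1.** *There are sequences $\epsilon_m\to0$ and $\tau_m\to\infty$, and estimators $\hat V$, such that $V_{\epsilon_m}-\epsilon_m\le\hat V\le V_0+\epsilon_m$ with probability tending to one, uniformly over all programs (1) with $p\le\tau_mm$. Along every stable sequence of such programs, $\hat V-V_0\to0$ in probability.*

*Proof.* Apply Theorem 1 with $\epsilon=1/j$ and $\tau=j$. Choose increasing $m_j$ such that the failure probability is at most $1/j$ for $m\ge m_j$. Use this estimator for $m_j\le m<m_{j+1}$. □

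### 4.1 Reduction to a feasibility test

Theorem 1 follows from a test for square systems, which the rest of the section constructs.

**Theorem 2.** *Let $m=p=n$ and $\sigma=1$. For every $\epsilon\in(0,1)$ there are $C,\kappa>0$, depending only on $\epsilon$, and a test with the following property. For every $A$ and $b$, with probability at least $1-Ce^{-\kappa n}$, it accepts if $\mathcal F_0\neq\emptyset$ and rejects if $\mathcal F_\epsilon=\emptyset$.*

*Proof of Theorem 1.* Rescale so that $\sigma=1$. Let $n=\max(2m,p)\le2\tau m$ and $\epsilon'=\epsilon/(8\tau)$, and let $\kappa$ be given by Theorem 2 for $\epsilon'$. Choose $0<\delta\le\epsilon/4$ with $\delta\log(e/\delta)\le\kappa/2$.

For each set $I$ of at most $\delta m$ rows and each $t\in\epsilon\mathbb Z\cap[-3,3]$, consider the constraints

$$a_i^\top x'\le\frac{b_i+\delta}{1+\delta}\quad(i\notin I),\qquad c^\top x'\le\frac t{1+\delta}.$$

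Repeat the last constraint until there are $n$ rows, and add zero columns until there are $n$ columns. Simulate noise on the new entries and run the test with tolerance $\epsilon'$. Let $\hat V$ be the least $t$ accepted for some $I$, or $+\infty$ if there is none. There are at most $(e/\delta)^{\delta m}\le e^{\kappa m/2}$ sets $I$, so all tests are correct except with probability $O(e^{-\kappa m/2})$.

If $V_\delta$ is finite, then $|V_\delta|\le2$. The first grid point $t\ge V_\delta$ gives a feasible system for some $I$, so $\hat V\le V_\delta+\epsilon$.

Conversely, suppose $(I,t)$ is accepted. Then some $x'$ with $\|x'\|_2\le1+\epsilon'$ violates at most $\epsilon'n\le\epsilon m/4$ rows by more than $\epsilon'$. The objective row occurs at least $m$ times, so it holds within $\epsilon'$. The first $p$ coordinates of $(1+\delta)x'$ form a point of $\mathcal F_\epsilon$ with cost at most $t+\epsilon$. Hence $V_\epsilon-\epsilon\le\hat V$. □

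### 4.2 Base points

Adding and subtracting an independent standard Gaussian matrix splits $\tilde A$ into independent copies $\tilde A_j=A+\sqrt2G_j$, $j=0,1$. Put

$$y=\sqrt n\,x,\qquad B=\tilde A_0/\sqrt n,\qquad M=(A-\tilde A_0)/\sqrt n.$$

The true constraints become $\|y\|_n\le1$ and $(B+M)y\le b$. We condition on $\tilde A_0$ and assume $\|M\|\le5$, which fails with probability at most $e^{-n/2}$. The matrix $B$ is known and may be arbitrarily ill-conditioned. The matrix $M$ is unknown, but we observe $(\tilde A_1-\tilde A_0)/\sqrt n=M+\sqrt2G_1/\sqrt n$.

Replacing $My$ by a new variable $z$ gives the known compact convex set

$$\mathcal S=\{v=(y,z):\ \|y\|_n\le1,\ \|z\|_n\le5,\ s(v)\ge0\},\qquad s(v)=b-By-z.$$

If $y^*$ is feasible, then $(y^*,My^*)\in\mathcal S$. The test therefore rejects when $\mathcal S$ is empty.

Otherwise let $v_c$ be the least-norm maximizer of $\sum_i\log(1+s_i(v))$ on $\mathcal S$. Define

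$$w=1+s(v_c),\qquad r(v)=s(v)/w.$$

Optimality of $v_c$ gives $\operatorname{avg}\big((s(v)-s(v_c))/w\big)\le0$. Hence

$$r(v)\ge0\quad\text{and}\quad\operatorname{avg}r(v)\le1\qquad\text{for all }v\in\mathcal S. \tag{4}$$

This controls the slacks only in $\ell_1$, whereas gradient descent needs $\ell_2$ control. The next construction deals with the few large slacks.

For an integer $L\ge1$, partition $\mathcal S$ into convex *$L$-cells* according to the integer vector $\lfloor r(v)/L\rfloor$. The *base point* of a cell is the minimizer, over its closure, of the strictly convex function

$$\Psi(v)=\tfrac12\|y\|_n^2+\tfrac12\|z\|_n^2-\operatorname{avg}\log(1+r(v)).$$

Let $\mathcal B(L)$ be the set of base points of the $L$-cells. By (4), each cell is indexed by a nonnegative integer vector with sum at most $n/L$. Thus

$$|\mathcal B(L)|\le\binom{n+\lfloor n/L\rfloor}{n}\le\big(e(L+1)\big)^{n/L}. \tag{5}$$

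**Lemma 2.** *Let $\eta>0$, $g(t)=t-\log(1+t)$ and $k_0=\lceil14/g(\eta)\rceil$. Let $L_1,\dots,L_{k_0+1}$ be any positive integers, each dividing the next. For every $v^*\in\mathcal S$ there are $k\le k_0$, $v_0=(y_0,z_0)\in\mathcal B(L_{k+1})$ and $v_1=(y_1,z_1)\in\mathcal S$ such that*

$$\|r(v_1)-r(v^*)\|_\infty\le L_k,\qquad\|y_1-y_0\|_n\le\eta,\qquad\|z_1-z_0\|_n\le\eta,$$

$$\operatorname{avg}\Big(\frac{s(v_1)-s(v_0)}{w+s(v_0)}\Big)_+\le\eta.$$

*Proof.* Let $v^{(k)}$ be the base point of the $L_k$-cell containing $v^*$. These cells increase with $k$, so $\Psi(v^{(k)})$ is nonincreasing. By (4), $-1\le\Psi\le13$ on $\mathcal S$. Hence $\Psi(v^{(k)})-\Psi(v^{(k+1)})\le g(\eta)$ for some $k\le k_0$. Take $v_1=v^{(k)}$ and $v_0=v^{(k+1)}$. The first claim holds because $v_1$ lies in the closure of the $L_k$-cell of $v^*$.

The point $v_0$ minimizes $\Psi$ over a convex set containing $v_1$. So the derivative of $\Psi$ at $v_0$ in the direction $v_1-v_0$ is nonnegative. Subtracting it from $\Psi(v_1)-\Psi(v_0)$ gives

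$$\tfrac12\|y_1-y_0\|_n^2+\tfrac12\|z_1-z_0\|_n^2+\operatorname{avg}g(t)\le g(\eta),\qquad t=\frac{s(v_1)-s(v_0)}{w+s(v_0)}.$$

Since $g\ge0$ and $g(\eta)\le\eta^2/2$, the two norm bounds follow. By Jensen's inequality, $g(\operatorname{avg}t_+)\le\operatorname{avg}g(t_+)\le\operatorname{avg}g(t)\le g(\eta)$. As $g$ is strictly increasing on $[0,\infty)$, we get $\operatorname{avg}t_+\le\eta$. □

The distance still to be travelled is governed by $L_k$, while the number of starting points is governed by $L_{k+1}$. The lemma allows the second scale to be arbitrarily larger than the first.

### 4.3 Local problems

Fix the constants

$$\theta=\frac{\epsilon^2}{30},\qquad\Lambda=\frac{32}{\epsilon\theta^2},\qquad\eta=\frac{\epsilon}{4(3+7\Lambda)},\qquad\ell=2+36\Lambda.$$

Let $\phi$ be the convex function with $\phi(0)=0$ and $\phi'(t)=\min(t_+,1)$, so that $0\le\phi(t)\le t_+$. For $v_0=(y_0,z_0)\in\mathcal S$, let $W=\operatorname{diag}(w+s(v_0))$, whose diagonal entries are at least one. Define

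$$J_{v_0}(y)=\|y\|_n^2+\Lambda\operatorname{avg}\phi\big(W^{-1}((B+M)y-b)\big).$$

**Lemma 3.** *If $J_{v_0}(y)\le1+\epsilon$ for some $v_0\in\mathcal S$ and some $y$, then $\mathcal F_\epsilon\ne\emptyset$.*

*Proof.* We have $\|y\|_n\le1+\epsilon$, and the average of $\phi$ in $J_{v_0}(y)$ is at most $2/\Lambda$. Since $\phi(\theta/2)=\theta^2/8$, all but a fraction $16/(\Lambda\theta^2)=\epsilon/2$ of the rows satisfy

$$((B+M)y-b)_i\le\theta W_{ii}/2. \tag{6}$$

Let $\bar v=(\bar y,\bar z)=(v_c+v_0)/2$. Then $W_{ii}=1+2s_i(\bar v)$ and

$$(B+M)\bar y-b=-s(\bar v)+e,\qquad e=M\bar y-\bar z,\qquad\|e\|_n\le10.$$

Put $y'=(1-\theta)y+\theta\bar y$, so that $\|y'\|_n\le1+\epsilon$. On a row satisfying (6),

$$((B+M)y'-b)_i\le\theta W_{ii}/2-\theta s_i(\bar v)+\theta e_i=\theta/2+\theta e_i.$$

The fraction of rows with $\theta|e_i|>\epsilon/2$ is at most $400\theta^2/\epsilon^2\le\epsilon/2$. Hence $y'/\sqrt n\in\mathcal F_\epsilon$. □

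We minimize $J_{v_0}$ after a known change of variables. Let

$$Q=(I+B^\top W^{-2}B)^{-1/2},\qquad H=W^{-1}BQ,\qquad y(u)=y_0+Qu.$$

Then $\|Qu\|_n^2+\|Hu\|_n^2=\|u\|_n^2$, so $Q$, $H$ and $W^{-1}$ have norm at most one. The argument of $\phi$ becomes

$$\rho(u)=\rho_0+Hu+W^{-1}My(u),\qquad\rho_0=-W^{-1}(s(v_0)+z_0),\qquad\|\rho_0\|_n\le6.$$

The function $F(u)=J_{v_0}(y(u))$ is convex. Its gradient with respect to $\langle\cdot,\cdot\rangle_n$ is

$$\nabla F(u)=2Qy(u)+\Lambda(H+W^{-1}MQ)^\top\phi'(\rho(u)),$$

which is $\ell$-Lipschitz. Set $u_0=0$ and $u_{j+1}=u_j-\nabla F(u_j)/\ell$, and define $\Phi_T(v_0)=F(u_T)$. The standard bound for gradient descent (Beck & Teboulle, 2009) is

$$\Phi_T(v_0)\le F(u)+\frac{\ell\,\|u\|_n^2}{2T}\qquad\text{for every }u. \tag{7}$$

Let $T(L)=\lceil2\ell(L+12)^2/\epsilon\rceil$.

**Lemma 4.** *Suppose $\mathcal F_0\ne\emptyset$, and let $L_1,\dots,L_{k_0+1}$ be as in Lemma 2. Then $\Phi_{T(L_k)}(v_0)\le1+\epsilon/2$ for some $k\le k_0$ and some $v_0\in\mathcal B(L_{k+1})$.*

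*Proof.* Let $y^*$ be feasible, and apply Lemma 2 to $v^*=(y^*,z^*)$ with $z^*=My^*$. Consider $y=y_0+y^*-y_1$. Then $\|y\|_n\le1+\eta$, and

$$(B+M)y-b=-s(v^*)+\big(s(v_1)-s(v_0)\big)+(z_1-z_0)-M(y_1-y_0).$$

After multiplication by $W^{-1}$, the positive parts of these four terms have averages at most $0$, $\eta$, $\eta$ and $5\eta$. Therefore

$$J_{v_0}(y)\le(1+\eta)^2+7\Lambda\eta\le1+\epsilon/4.$$

Write $y=y(u)$. Then $Qu=y^*-y_1$ has norm at most $2$, and

$$Hu=W^{-1}\big(s(v_1)-s(v^*)+z_1-z^*\big)$$

has norm at most $L_k+10$. So $\|u\|_n\le L_k+12$, and (7) gives the claim. □

### 4.4 Proof of Theorem 2

For fixed $T$, the vectors $y(u_T)$ and $\phi(\rho(u_T))$ are circuits. Their known inputs are $Q$, $H$, $W^{-1}$, $y_0$ and $\rho_0/6$, and their unknown input is $M/5$. The circuits themselves depend only on $T$ and $\epsilon$. Moreover

$$\Phi_T(v_0)=\langle y(u_T),y(u_T)\rangle_n+\Lambda\langle\mathbf 1,\phi(\rho(u_T))\rangle_n.$$

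Proposition 1 thus gives an estimate $\hat\Phi_T(v_0)$ whose error exceeds $\epsilon/4$ with probability at most $C_Te^{-\kappa_Tn}$. The constants depend only on $T$ and $\epsilon$.

Set $L_1=1$. Given $L_k$, choose a multiple $L_{k+1}$ of $L_k$ so large that

$$\frac{\log\big(e(L_{k+1}+1)\big)}{L_{k+1}}\le\frac{\kappa_{T(L_k)}}2.$$

These scales depend only on $\epsilon$. The test is as follows.

> **Localization Method:** Accept if and only if $\hat\Phi_{T(L_k)}(v_0)\le1+3\epsilon/4$ for some $k\le k_0$ and some $v_0\in\mathcal B(L_{k+1})$.

Given $\tilde A_0$, the base points and all circuit inputs are fixed, and $G_1$ is still standard Gaussian. By (5) and a union bound, all estimates are accurate to $\epsilon/4$ except with probability at most

$$\sum_{k\le k_0}C_{T(L_k)}\exp\big(-\kappa_{T(L_k)}n/2\big).$$

Suppose they are all accurate. If $\mathcal F_0\ne\emptyset$, the test accepts by Lemma 4. If the test accepts, then some $\Phi_T(v_0)=J_{v_0}(y(u_T))$ is at most $1+\epsilon$, so $\mathcal F_\epsilon\ne\emptyset$ by Lemma 3. Adding the probability that $\|M\|>5$ completes the proof. □

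## 5 The Limits of Any Method

### 5.1 Finding a solution

The test does not produce the point whose existence it detects. A standard Bayesian argument shows that no method can do so when $p\ge m$ and $\epsilon<0.1$.

**Proposition 2.** *There are absolute constants $C,\kappa>0$ such that the following holds. Let $b_i=-0.9\,\sigma\sqrt{p/m}$ for all $i$, and let $\hat x$ be any estimator with $\|\hat x\|_2\le1.1$. For some $A$ with $\mathcal F_0\ne\emptyset$, with probability at least $1-Ce^{-\kappa p}$,*

$$a_i^\top\hat x\ge b_i+0.1\,\sigma\sqrt{p/m}\qquad\text{for every }i.$$

*Proof.* Let all rows equal $-\sigma\xi/\sqrt m$ with $\xi\sim\mathcal N(0,I_p)$. The program is feasible if $\|\xi\|_2\ge0.9\sqrt p$. The row sum is sufficient and is equivalent to $u=\xi+g$ with $g\sim\mathcal N(0,I_p)$. We can write $\xi=u/2+g'/\sqrt2$, where $g'$ is standard Gaussian and independent of the data. Since $1.1/\sqrt2<0.8$, both $\|\xi\|_2\ge0.9\sqrt p$ and $\xi^\top\hat x\le0.8\sqrt p$ hold with probability at least $1-Ce^{-\kappa p}$. Some fixed $\xi$ attains at least this probability. □

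### 5.2 Constraints that cannot be discarded

Xu et al. (2012) also allow a known structural set $\mathcal X$. One might expect Theorem 1 to extend to polytopes $\mathcal X$ of linear size, since known constraints seem easier than noisy ones. This is false.

**Theorem 3.** *Let $\sigma>0$. For infinitely many $p$, with $m=p$, there are a vector $b$, distributions $\pi_0,\pi_1$ on matrices $A$, and a polytope $\mathcal X\subseteq\{\|x\|_2\le1/2\}$ such that:*

1. *$\mathcal X$ is described by at most $2p$ linear equations in $x$ and at most $3p$ nonnegative auxiliary variables.*
2. *Under $\pi_0$, some $x\in\mathcal X$ satisfies $Ax\le b$.*
3. *Under $\pi_1$, every $x\in\mathcal X$ violates every constraint by at least $2^{-15}\sigma$.*
4. *The total variation distance between the two laws of $\tilde A$ tends to zero as $p\to\infty$.*

*Proof.* We concatenate (Forney, 1966) a polynomial secret-sharing scheme (Shamir, 1979) with itself. Let $\mathbb F_k$ be the field with $q_k=2^{k+3}$ elements. Fix injections $u\mapsto(u',u'')$ from $\mathbb F_{k+1}$ into $\mathbb F_k^2$.

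The level-$0$ encoding of $u\in\mathbb F_0$ is the basis vector $e_u\in\mathbb R^8$. To form a level-$(k+1)$ encoding of $u\in\mathbb F_{k+1}$, choose a *mask* $\omega\in\mathbb F_k$ and concatenate level-$k$ encodings of the symbols

$$\omega+u't+u''t^2,\qquad t\in\mathbb F_k.$$

A level-$k$ encoding is a $0/1$ vector of length $p_k$ with $p_k/8$ ones, where $p_0=8$ and $p_{k+1}=q_kp_k$. In a *random encoding*, all masks are independent and uniform.

*Distance.* The polynomials of two distinct symbols agree at no more than two points, whatever the masks. So level-$k$ encodings $\chi,\chi'$ of distinct symbols differ in at least a fraction $\prod_j(1-2/q_j)\ge1/2$ of their level-$0$ blocks. Hence $\chi^\top\chi'\le p_k/16$.

*Indistinguishability.* Let $\alpha=2^{-11}$. Let $P^k_u$ be the law of $\alpha\chi+g$, where $\chi$ is a random level-$k$ encoding of $u$ and $g$ is standard Gaussian. Put $d_k=\max_{u,v}\|P^k_u-P^k_v\|_1$. Then $d_0\le\sqrt2\alpha\le2^{-10}$. With $E_u=P^k_u-P^k_0$,

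$$P^{k+1}_u=\mathbb E_\omega\bigotimes_{t\in\mathbb F_k}\big(P_0^k+E_{\omega+u't+u''t^2}\big).$$

Expand the product. Each single symbol is uniform, so the terms with at most one factor $E$ do not depend on $u$. If $q_kd_k\le1$, the remaining terms have total norm at most

$$(1+d_k)^{q_k}-1-q_kd_k\le(q_kd_k)^2.$$

In that case $d_{k+1}\le2(q_kd_k)^2$. The numbers $\zeta_k=8q_k^2d_k$ therefore satisfy $\zeta_0\le1/2$ and, by induction, $\zeta_{k+1}\le\zeta_k^2$. Thus $d_k\to0$.

*The polytope.* Let $p=p_k$, and let $\mathcal P$ be the convex hull of the level-$k$ encodings of $0$. We describe it by dynamic programming (Martin et al., 1990). The nested blocks form a tree. Give each node of level $j\ge1$ a nonnegative variable for each pair of a symbol in $\mathbb F_j$ and a mask in $\mathbb F_{j-1}$. The *weight* of a symbol at such a node is the sum of its variables over the masks. At a leaf, it is the corresponding coordinate of the point.

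At the root, require weight one on the symbol $0$ and weight zero on the others. At every other node, require the weight of each symbol to equal the sum of the parent's variables that send this symbol to that node. Every encoding of $0$ gives a solution. Conversely, given a solution, draw the masks from the root down, with probabilities proportional to the variables of the current symbol. This produces a distribution on encodings of $0$ whose mean is the given point. So the system describes $\mathcal P$.

The number of auxiliary variables is at most $p\sum_{j\ge1}q_j/p_{j-1}=p(2+\frac12+\frac1{16}+\cdots)\le3p$. The number of equations is at most $p\sum_{j\ge0}q_j/p_j=p(1+\frac14+\frac1{32}+\cdots)\le2p$.

*The programs.* Set

$$\mathcal X=\sqrt{2/p}\;\mathcal P,\qquad a_i=-\alpha\sigma\chi/\sqrt p,\qquad b_i=-\sqrt2\,\alpha\sigma/8,$$

where $\chi$ is a random encoding of $0$ under $\pi_0$ and of $1$ under $\pi_1$. Under $\pi_0$, the point $\sqrt{2/p}\,\chi$ is feasible. Under $\pi_1$, the distance bound gives $a_i^\top x-b_i\ge\sqrt2\alpha\sigma/16\ge2^{-15}\sigma$ on $\mathcal X$. The row sum of $\tilde A$ is sufficient and is equivalent to $\alpha\chi+g$. So the total variation distance is at most $d_k$. □

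This construction can also be read as a program with known constraints and a noisy objective. It shows that, in the regime of Gupta and Rusmevichientong (2021), the full-information value of linear-size programs cannot be estimated uniformly to within $o(p)$. It also shows that counting violated constraints in Theorem 1 cannot be replaced by averaging the violations.

**Corollary 2.** *Consider Problem (1) with at most $m$ variables. Along an infinite sequence of values of $m$, every test between*

$$\mathcal F_0\ne\emptyset\qquad\text{and}\qquad\inf_x\ \frac1m\sum_{i=1}^m(a_i^\top x-b_i)_+\ge2^{-18}\sigma$$

*has worst-case error probability at least $1/2-o(1)$.*

*Proof.* Start from Theorem 3. The auxiliary variables lie in $[0,1]$. Divide them by $4p$ and append them to $x$, so that the lifted polytope lies in the unit ball. Add its description as at most $7p$ inequality rows. Then $m\le8p$, and there are at most $m$ variables.

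The total violation of the original $p$ rows is Lipschitz, uniformly in $\chi$. Under $\pi_1$ it is at least $2^{-15}\sigma p$ on the lifted polytope. By Hoffman's bound (1952), the distance to this polytope is at most a constant times the total violation of the new rows. Multiply the new rows by a sufficiently large number, which may depend on $p$. Under $\pi_1$, the total violation of all rows is then at least $2^{-15}\sigma p$ at every point. The new entries of the matrix are the same under both hypotheses, so their observations carry no information. □

## 6 Discussion

When $p=O(m)$, one noisy observation determines the feasibility and the value of any linear program over the ball, up to an arbitrarily small relaxation. A nearly feasible point of comparable norm may still be impossible to find. The criterion of Xu et al. (2012), which discards a small fraction of the constraints, is what permits a guarantee with no assumption on the matrix.

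Three questions remain open.

- **Rates.** Our constants come from two nested recursions and are far too large for numerical use. We do not determine the best rates $\epsilon_m$ and $\tau_m$ in Corollary 1.
- **Computation.** The method enumerates exponentially many base points. An efficient version of Theorem 1 with $\delta>0$ is unlikely. Even without noise, it is NP-hard to distinguish almost satisfiable rational linear systems from highly unsatisfiable ones (Guruswami & Raghavendra, 2009). This obstacle does not apply to Theorem 2, and we do not know whether its testing problem can be solved in polynomial time.
- **Other noise.** Splitting the observation into independent copies uses Gaussian noise of known variance. Other noise laws would need a different argument.
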